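# Uniform Gauss–Southwell-q Bounds for Polyhedral Constraints and Penalties That Do Not Jam Two-Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+P+R$ in $n$ variables, where $f$ is smooth, $P$ is separable and convex, and $R$ is polyhedral and convex but not separable. Two-coordinate descent can then jam at a nonstationary point. We ask whether ruling out jamming already forces a descent bound that is independent of the geometry of $R$. If $R$ is the indicator function of a polyhedron and never causes jamming, then some pair of coordinates captures a fraction $1/(n(n-1))$ of the descent predicted by a diagonal quadratic model. This is optimal within a factor of 2. If $R$ is real-valued and never causes jamming, then no such fraction exists, even for $n=3$. However, for fixed $n$, Lipschitz constant and quadratic term, a small predicted descent $\Delta$ always yields a pair with descent at least of order $\Delta^{5/2}/\ln(1/\Delta)$, and the exponent $5/2$ is sharp. Both bounds persist under $m$ additional linear equations, with blocks of size $2m+2$. For convex $f$ with Lipschitz gradient, they give iteration bounds free of Hoffman-type constants. The analogous statements for three-coordinate descent are false.

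**Key words.** Coordinate gradient descent, Gauss–Southwell-q rule, nonseparable optimization, polybasic polyhedra, complexity bound.

## 1 Introduction

Our subject is the nonsmooth problem
$$\min_x\ F(x):=f(x)+Q(x),\qquad Q(x):=\begin{cases}P(x)+R(x)&\text{if }Ax=b,\\ \infty&\text{else.}\end{cases}\tag{1}$$
Here $n\ge3$, $A\in\mathbb R^{m\times n}$ with $m\ge 0$, and $P(x)=\sum_jP_j(x_j)$ with each $P_j$ proper, convex and lower semicontinuous. The function $R$ is polyhedral and convex, and $f$ is continuously differentiable on an open set containing $\operatorname{dom}Q\neq\emptyset$. We treat two cases. We call $R$ a *constraint* if it is the indicator function $\iota_X$ of a polyhedron $X$, and a *penalty* if it is real-valued.

For $R=0$, Tseng and Yun [13, Proposition 6.1] showed that some block of at most $m+1$ coordinates captures at least a fraction $1/n$ of the descent predicted by a diagonal quadratic model. This fraction does not depend on the entries of $A$ or on $P$, and it drives their complexity analysis of the coordinate gradient descent (CGD) method. The later analyses in [1, 9, 10] also use a separable nonsmooth term. To show that separability cannot be dropped, [13] exhibits a nonstationary point at which no pair of coordinates gives any descent. We say that the method *jams* there.

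That example leaves a question. *Is jamming the only obstruction, or can a polyhedral term that never jams two-coordinate descent still make its progress arbitrarily small?*

Many nonseparable terms never jam it. The polytopes with this property are those whose edge directions have at most two nonzero entries. These are the polybasic polytopes of Fujishige, Makino, Takabatake and Kashiwabara [6], which include polymatroids, bisubmodular polytopes, and the sets of boundaries of capacitated flows with gains. The penalties include the transport norms $\max\{p^Tx\mid \|p\|_\infty\le G,\ |p_i-p_j|\le c_{ij}\}$.

Absence of jamming has been used as a qualitative hypothesis [12] and verified for particular linear programs [5]. Quantitative analyses based on generators of tangent cones involve the conditioning of those generators [7]. Circuit augmentation [4] has uniform guarantees, but it uses all circuits of the constraint matrix, and these need not be sparse. The exchange inequalities for M-convex functions [8] are also uniform, but they concern the fixed directions $e_i-e_j$. In our question both the signs and the ratio of the two entries may change from edge to edge. We know of no earlier uniform bound in this generality.

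The answer has three parts.

1. For a constraint that never jams pairs, the Gauss–Southwell-q condition can be met with the constant $1/(n(n-1))$; see Theorem 4.1. This is a short deduction from a submodularity theorem in [6].
2. For a penalty that never jams pairs, no constant depending only on $n$ exists. Nevertheless, a power law holds that involves $R$ only through its Lipschitz constant, and we determine its exact exponent; see Theorems 5.1 and 5.2. These are our main results.
3. For convex $f$, these bounds give $O(1/\epsilon)$ and $O(\epsilon^{-4}\ln(1/\epsilon))$ iterations, respectively; see Theorem 6.1. If $R$ is only assumed not to jam triples, then three-coordinate descent has no such uniform bound; see Proposition 6.1.

The positive results use pairs when $m=0$ and blocks of size $2m+2$ in general.

Throughout, $\mathcal N=\{1,\dots,n\}$, $e_j$ is the $j$th unit vector, $\mathbf 1$ is the vector of ones, and $u\circ v$ is the componentwise product. The norm $\|\cdot\|$ is Euclidean. A vector is $\ell$-*sparse* if it has at most $\ell$ nonzero entries. We write $\operatorname{diag}(v)$ for the diagonal matrix with diagonal $v$, and $\operatorname{Diag}(H)$ for the diagonal part of a matrix $H$. We use the polyhedral sum and chain rules [11, Theorems 23.8 and 23.9] without comment.

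## 2 Coordinate gradient descent and regularity

In this section we recall the method and define absence of jamming. For $x\in\operatorname{dom}Q$, a diagonal matrix $D\succ0$ and $\mathcal J\subseteq\mathcal N$, let
$$M_D(x;d):=\nabla f(x)^Td+\tfrac12d^TDd+Q(x+d)-Q(x),$$
$$q_D(x;\mathcal J):=\min\{M_D(x;d)\mid d_j=0\ \ \forall j\notin\mathcal J\},$$
and let $d_D(x;\mathcal J)$ be the minimizer. The Gauss–Southwell-q condition of [13], with constant $\upsilon\in(0,1]$, is
$$q_D(x;\mathcal J)\le\upsilon\,q_D(x;\mathcal N).\tag{2}$$
We use the following form of the CGD method, with block size $\ell$ and a parameter $L>0$.

> **CGD method.** Start from $x^0\in\operatorname{dom}Q$. Given $x^k$, let $\mathcal J^k$ minimize $q_{LI}(x^k;\mathcal J)$ over $|\mathcal J|\le\ell$, and set $x^{k+1}=x^k+d_{LI}(x^k;\mathcal J^k)$.

Adapting a term from [12], we call a polyhedral convex function $R$ **$\ell$-regular** if the following holds for all $x\in\operatorname{dom}R$ and $p\in\mathbb R^n$: whenever no $\ell$-sparse step from $x$ decreases $y\mapsto R(y)-p^Ty$, the point $x$ minimizes this function.

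For $P=0$ and $m=0$, this is necessary for (2) to be satisfiable with $|\mathcal J|\le\ell$ for all $f$ and $x$. The next lemma gives its dual form.

**Lemma 2.1** *$R$ is $\ell$-regular if and only if each $\partial R(x)$, $x\in\operatorname{dom}R$, is the solution set of finitely many linear inequalities with at most $\ell$ variables each.*

**Proof.** No step supported on $\mathcal J$ decreases $R(y)-p^Ty$ from $x$ if and only if $p_{\mathcal J}$ lies in the projection of $\partial R(x)$ onto the coordinates $\mathcal J$. Thus $\ell$-regularity says that $\partial R(x)$ is the intersection of the cylinders over its projections with $|\mathcal J|\le\ell$. A polyhedron has this property exactly when it has a description of the stated kind. ∎

## 3 Properties of 2-regular functions

In this section we collect three lemmas for use in Sections 4 and 5. The first lists operations that preserve regularity.

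**Lemma 3.1** *Let $R$ be a proper polyhedral convex function.*

*(a) If $R$ is 2-regular, then so is $t\mapsto R(x+d\circ t)$ for any $x\in\operatorname{dom}R$ and $d\in\mathbb R^n$.*

*(b) If $R$ is 2-regular, then so is $R+\iota_B$ for any closed box $B$ that meets $\operatorname{dom}R$.*

*(c) If $R$ is $\ell$-regular and bounded below, and $G>0$, then $u\mapsto\min_y\{R(y)+G\|u-y\|_1\}$ is $\ell$-regular.*

**Proof.** Fourier–Motzkin elimination preserves systems with at most two variables per inequality, because it combines two inequalities that each have at most one other variable.

In (a), the subdifferential is $\operatorname{diag}(d)\,\partial R(x+d\circ t)$. It is obtained by scaling some variables, and by eliminating the others and setting them to zero.

In (b), it is obtained by adding coordinate rays to a subdifferential $C$ of $R$. To describe $C+\mathbb R_+e_j$, rename $p_j$ as $p_j'$, add the inequality $p_j'\le p_j$, and eliminate $p_j'$. Negative rays are handled symmetrically.

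In (c), the subdifferential at $u$ is the intersection of $\partial R(y)$ with the box $G\,\partial\|\cdot\|_1(u-y)$, where $y$ attains the minimum. In each case Lemma 2.1 applies. ∎

The second lemma turns 2-regularity into a differential inequality with an absolute constant. It will be used to prove Theorem 5.1. The matrices in its proof have factor width at most two in the sense of [2].

**Lemma 3.2** *Let $R$ be 2-regular, let $\mu>0$, and let $h(y)=\max_t\{y^Tt-R(t)-\frac\mu2\|t\|^2\}$. Then $\nabla h$ is Lipschitz continuous and*
$$\nabla^2h\preceq2\operatorname{Diag}(\nabla^2h)\quad\text{almost everywhere.}\tag{3}$$

**Proof.** The maximizer $t(y)$ equals $\nabla h(y)$, is Lipschitz in $y$, and satisfies $y-\mu t(y)\in\partial R(t(y))$. Only finitely many polyhedra $C$ occur as subdifferentials of $R$. Fix one, let $W$ be the subspace parallel to its affine hull, and let $\Pi$ be the orthogonal projector onto $W^\perp$.

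Suppose $t=t(y)$ and $t'=t(y')$ both have subdifferential $C$. Then $p^T(t-t')=R(t)-R(t')$ for all $p\in C$, so $t-t'\in W^\perp$. Also $y-y'-\mu(t-t')\in W$. Hence $\mu(t-t')=\Pi(y-y')$. It follows that, almost everywhere, $\mu\nabla^2h$ equals one of these finitely many projectors.

By Lemma 2.1, $W$ is defined by homogeneous equations with at most two variables each. Join two indices if they occur in a common equation. On each connected component the solution space has dimension at most one. So $\Pi$ is block diagonal, and each block is either an identity matrix or, for some unit vector $u$,
$$I-uu^T=\sum_{i<j}(u_je_i-u_ie_j)(u_je_i-u_ie_j)^T.$$
Thus $\Pi$ is a sum of matrices $vv^T$ with $v$ 2-sparse. Each satisfies $vv^T\preceq2\operatorname{Diag}(vv^T)$ by the Cauchy–Schwarz inequality. ∎

The third lemma removes $P$, $D$ and $A$ from the selection problem. Fix $x\in\operatorname{dom}Q$, a diagonal $D\succ0$, and a vector $d$ with $\Delta:=-M_D(x;d)>0$. Put $\psi(t):=R(x+d\circ t)-R(x)$ and
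$$V_\ell(w):=\max\{w^Tt-\psi(t)\mid t\in[0,1]^n,\ t\text{ is }\ell\text{-sparse}\}.\tag{4}$$

**Lemma 3.3** *Suppose $\beta>0$ and $V_2(w)\ge\beta$ for every $w$ with $V_n(w)\ge\Delta$. Then $q_D(x;\mathcal J)\le-\beta$ for some $\mathcal J$ with $|\mathcal J|\le2m+2$.*

**Proof.** Let $\bar A=A\operatorname{diag}(d)$, so that $\bar A\mathbf 1=0$. Define $w$ by
$$-w_j=\nabla_jf(x)d_j+\tfrac12D_{jj}d_j^2+P_j(x_j+d_j)-P_j(x_j).$$
Convexity in each coordinate gives
$$M_D(x;d\circ t)\le\psi(t)-w^Tt\qquad\text{for }t\in[0,1]^n\text{ with }\bar At=0,\tag{5}$$
with equality at $t=\mathbf 1$. Hence, for every $y\in\mathbb R^m$, we have $V_n(w+\bar A^Ty)\ge\Delta$ and therefore $V_2(w+\bar A^Ty)\ge\beta$.

Let $Z\subset\mathbb R^{m+1}$ be the convex hull of the points $(\bar At,\ w^Tt-\psi(t))$, where $t$ ranges over the 2-sparse vectors in $[0,1]^n\cap\operatorname{dom}\psi$. The set $Z$ is compact and contains $0$.

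Suppose $Z$ misses the ray $\{0\}\times[\beta,\infty)$. Strict separation gives $y$ and $\lambda\ge0$ with $\max_{(a,v)\in Z}(y^Ta+\lambda v)<\lambda\beta$. Since $0\in Z$, we have $\lambda>0$. Then $V_2(w+\bar A^Ty/\lambda)<\beta$, a contradiction.

So the highest point of $Z$ on the last coordinate axis has height at least $\beta$. It lies in a supporting hyperplane of $Z$, so by Carathéodory's theorem it is a convex combination of at most $m+1$ generating points. The same combination $\bar t$ of the vectors $t$ is $(2m+2)$-sparse and satisfies $\bar A\bar t=0$. By convexity of $\psi$, it also satisfies $w^T\bar t-\psi(\bar t)\ge\beta$. Now apply (5). ∎

## 4 Index subset selection when $R$ is a constraint

In this section we prove (2) with a constant that depends only on $n$. For $z,z'$ in a common closed orthant, let $z\sqcup z'$ and $z\sqcap z'$ take, in each coordinate, the entry of larger and of smaller absolute value, respectively. The following lemma is due to Fujishige et al. [6]. We give a short proof for the reader's convenience.

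**Lemma 4.1** *Let $\sigma$ be the support function of a polytope whose edge directions are 2-sparse. If $z,z'$ lie in a common closed orthant, then $\sigma(z\sqcup z')+\sigma(z\sqcap z')\le\sigma(z)+\sigma(z')$.*

**Proof.** After reflections we may work in the nonnegative orthant. An edge exposed by some $z>0$ is orthogonal to $z$, so its direction has two nonzero entries of opposite signs.

Along almost every line parallel to $e_i$, as $z_i$ increases, the maximizing vertex $\nabla\sigma(z)$ changes only by moving along such edges, with its $i$th coordinate increasing. Hence $\partial_j\sigma$ is nonincreasing along the line for each $j\ne i$. By integration and continuity, $\sigma$ has decreasing differences in each pair of variables on the orthant. This is equivalent to the stated inequality. ∎

**Theorem 4.1** *Suppose $R=\iota_X$ is 2-regular. For every $x\in\operatorname{dom}Q$ and diagonal $D\succ0$, there is a $\mathcal J$ with $|\mathcal J|\le2m+2$ and*
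$$q_D(x;\mathcal J)\le\frac1{n(n-1)}\,q_D(x;\mathcal N).$$

**Proof.** We may assume $q_D(x;\mathcal N)<0$. Take $d=d_D(x;\mathcal N)$ in (4). By Lemma 3.3, it suffices to prove $V_n(w)\le n(n-1)V_2(w)$ for all $w$.

Here $V_n$ is the support function $\sigma$ of $K=\{t\in[0,1]^n\mid x+d\circ t\in X\}$, and $\iota_K$ is 2-regular by Lemma 3.1. The normal cone of an edge of $K$ spans the hyperplane orthogonal to that edge, so Lemma 2.1 shows that the edge direction is 2-sparse. Also $\sigma\ge0$, since $0\in K$. By Lemma 4.1, both $\sigma(z\sqcup z')$ and $\sigma(z\sqcap z')$ are therefore at most $\sigma(z)+\sigma(z')$.

Let $\mathcal I=\{i\mid w_i>0\}$. If $\mathcal I=\emptyset$, then $\sigma(w)=0$. Otherwise, for $i\in\mathcal I$, let $w^i$ have $i$th entry $w_i$ and $k$th entry $\min\{w_k,0\}$ for $k\neq i$. Then $w=\bigsqcup_{i\in\mathcal I}w^i$.

For $j\ne i$ and $T\ge\|w\|_\infty$, let $w^{ij}$ agree with $w^i$ in positions $i,j$ and equal $-T$ elsewhere. For fixed $i$ these vectors lie in one orthant, and combining them with $\sqcap$ gives $w^i$. Hence
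$$\sigma(w)\le\sum_{i\in\mathcal I}\sigma(w^i)\le\sum_{i\in\mathcal I}\sum_{j\ne i}\sigma(w^{ij}).$$
Let $T\to\infty$. Since $K\subseteq[0,1]^n$ is compact, $\sigma(w^{ij})$ tends to the maximum of $(w^i)^Tt$ over those $t\in K$ supported on $\{i,j\}$. Since $w^i\le w$, this maximum is at most $V_2(w)$. ∎

The constant is optimal within a factor of 2. Take $m=0$, $P=0$, $f(x)=-\mathbf 1^Tx$, and the zonotope $X=\sum_{i<j}[0,e_i+e_j]$. At $x=0$, as $D\to0$, the full predicted descent tends to $n(n-1)$ and that of each pair tends to 2.

The block size is also optimal. Take $n=2m+2$ and $X=\{x\mid x_{2i-1}=x_{2i},\ i\le m+1\}$, and let $Ax=b$ read $x_{2i}=x_{2i+1}$ for $i\le m$. Then every feasible direction is a multiple of $\mathbf 1$.

## 5 Index subset selection when $R$ is a penalty

In this section $R$ is real-valued, and $G$ is a constant with
$$|R(y)-R(x)|\le G\|y-x\|_1\qquad\forall x,y.\tag{6}$$
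The proof of Lemma 4.1 does not apply, because the signs in an edge direction are no longer fixed by the orthant of the exposing vector. We use (3) instead, which is insensitive to signs.

The key lemma says that a function satisfying (3) has roughly at most inverse cubic growth toward the origin, provided it is small wherever at most two coordinates are small. Let $z_{(3)}$ denote the third smallest entry of $z$.

**Lemma 5.1** *Let $h:\mathbb R^n\to[0,\infty)$ be convex and nonincreasing in each variable, with Lipschitz gradient, and let it satisfy (3). Suppose $h(z)\le\delta$ whenever $z\ge0$ and $z_{(3)}\ge1$. Then*
$$h(s\mathbf 1)\le22\,n^3s^{-3}\ln(2/s)\,\delta\qquad\forall s\in(0,1].$$

**Proof.** Let $\varepsilon=1/(2\ln(2/s))$, $k=1+\varepsilon$ and $\gamma=2k+1$, so that $3k=\gamma+\varepsilon$. Let $\xi_1,\dots,\xi_n$ be independent random variables, each with density $ka^{k-1}$ at $a\in[0,1]$. A union bound gives
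$$\Pr(\xi_{(3)}<a)\le\tbinom n3a^{3k}.\tag{7}$$
Consequently,
$$\mathbb E\,\xi_{(3)}^{-\gamma}=1+\int_0^1\gamma a^{-\gamma-1}\Pr(\xi_{(3)}<a)\,da\le\tbinom n3\frac{3k}{\varepsilon}.\tag{8}$$

For $z\ge0$, define
$$U(z)=-z^T\nabla h(z),\qquad\chi(z)=\min\{1,\max\{0,2-z_{(3)}\}\}.$$
Monotonicity and convexity give $0\le U(z)\le h(0)-h(z)\le h(0)$. The cutoff $\chi$ is Lipschitz and nonincreasing in each variable. We derive a differential inequality for
$$Y(\tau)=\mathbb E[\chi(z)U(z)],\qquad z=\tau\xi,\quad\tau>0.$$

The function $\chi U$ is locally Lipschitz and $z$ has a density. So $Y$ is locally Lipschitz, and we may differentiate under the expectation:
$$\tau Y'(\tau)=Y(\tau)-\mathbb E[\chi\,z^T\nabla^2h\,z]-W(\tau),\tag{9}$$
where $W(\tau)=\mathbb E[U(z)\,z_{(3)}\,1_{\{1<z_{(3)}<2\}}]$.

Fix $j$ and all coordinates other than $z_j$. Integration by parts gives
$$\int_0^\tau\chi z_j^{k+1}\partial_{jj}h\,dz_j=\Big[\chi z_j^{k+1}\partial_jh\Big]_0^\tau-\int_0^\tau(\partial_j\chi)z_j^{k+1}\partial_jh\,dz_j-(k+1)\int_0^\tau\chi z_j^k\,\partial_jh\,dz_j .$$
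The first two terms on the right are nonpositive, because $\partial_jh\le0$ and $\partial_j\chi\le0$. The density of $z_j$ is proportional to $z_j^{k-1}$, so
$$\mathbb E[\chi z_j^2\,\partial_{jj}h]\le(k+1)\,\mathbb E[-\chi z_j\,\partial_jh].$$
Summing over $j$ and using (3) yields $\mathbb E[\chi\,z^T\nabla^2h\,z]\le2(k+1)Y(\tau)$. Then (9) becomes
$$(\tau^\gamma Y(\tau))'\ge-\tau^{\gamma-1}W(\tau).$$
By (7), $Y(\tau)\le h(0)\Pr(\xi_{(3)}<2/\tau)=O(\tau^{-3k})$. Since $3k>\gamma$, we have $\tau^\gamma Y(\tau)\to0$ as $\tau\to\infty$. Integrating from $\tau$ to $\infty$ therefore gives
$$\tau^\gamma Y(\tau)\le B:=\int_0^\infty a^{\gamma-1}W(a)\,da.\tag{10}$$

To bound $B$, fix $\xi$ and note that $U(\tau\xi)/\tau=-\frac d{d\tau}h(\tau\xi)$. On the interval $1<\tau\xi_{(3)}<2$, the function $h(\tau\xi)$ decreases by at most $\delta$, and $\tau^\gamma z_{(3)}\le2(2/\xi_{(3)})^\gamma$. Hence
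$$B\le2^{\gamma+1}\delta\;\mathbb E\,\xi_{(3)}^{-\gamma}.\tag{11}$$

Finally, $\xi\le\mathbf 1$, and $\chi(\tau\xi)=1$ for $s\le\tau\le1/\xi_{(3)}$. At the right end of this interval, $h(\tau\xi)\le\delta$. Thus
$$h(s\mathbf 1)\le h(s\xi)\le\delta+\int_s^\infty\chi(\tau\xi)U(\tau\xi)\,\frac{d\tau}\tau .$$
Taking expectations and using (10) gives $h(s\mathbf 1)\le\delta+Bs^{-\gamma}/\gamma$. Now insert (8) and (11), and use $3k/\gamma\le3/2$, $\binom n3\le n^3/6$ and $(2/s)^{2\varepsilon}=\mathrm e$. The result is
$$h(s\mathbf 1)\le\big(1+8\mathrm e\,n^3s^{-3}\ln(2/s)\big)\delta .$$
Since $n\ge3$, this implies the claim. ∎

We can now prove the main result. We state it for an arbitrary direction $d$, as needed in Section 6. The choice $d=d_D(x;\mathcal N)$ gives (2) with a constant that depends on $\kappa$.

**Theorem 5.1** *Suppose $R$ is real-valued, 2-regular, and satisfies (6). Let $x\in\operatorname{dom}Q$, let $D\succ0$ be diagonal, and let $d$ satisfy $\Delta:=-M_D(x;d)>0$. Then there is a $\mathcal J$ with $|\mathcal J|\le2m+2$ and*
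$$q_D(x;\mathcal J)\le-\frac{\Delta}{46\,n^3\kappa^3\ln(2\kappa)},\qquad\kappa:=\max\Big\{1,\frac{4G\|d\|_1}\Delta\Big\}.\tag{12}$$

**Proof.** We verify the hypothesis of Lemma 3.3. Let $V_n(w)\ge\Delta$, and put $\delta=V_2(w)\ge0$. The function $\psi$ is Lipschitz in $t_j$ with constant $G_j=G|d_j|$. Testing $t=e_j$ in (4) gives $w_j\le\delta+G_j$.

For $\mu>0$, set $c_j=\delta+2G_j+\mu$ and
$$h(z)=\max_{t\in[0,1]^n}\Big\{(w-c\circ z)^Tt-\psi(t)-\tfrac\mu2\|t\|^2\Big\}.$$
Then $h$ is convex, $h\ge0$, $-c_j\le\partial_jh\le0$, and $h(0)\ge\Delta-n\mu/2$. Property (3) is invariant under nonsingular diagonal changes of variables. So, by Lemmas 3.1 and 3.2, $h$ has Lipschitz gradient and satisfies (3).

Suppose $z\ge0$ and $z_j\ge1$ for all $j$ outside some pair $\mathcal I$. Given $t\in[0,1]^n$, let $t'$ agree with $t$ on $\mathcal I$ and vanish elsewhere. Then
$$(w-c\circ z)^Tt-\psi(t)\le w^Tt'-\psi(t')+\sum_{j\notin\mathcal I}(w_j+G_j-c_j)t_j\le\delta .$$
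Thus $h(z)\le\delta$, and Lemma 5.1 applies.

Since $h(0)\le h(s\mathbf 1)+s\sum_jc_j$, letting $\mu\to0$ gives
$$\Delta\le2sG\|d\|_1+23\,n^3s^{-3}\ln(2/s)\,\delta\qquad\forall s\in(0,1].$$
For $s=1/\kappa$, the first term is at most $\Delta/2$. Hence $\delta\ge\Delta/(46n^3\kappa^3\ln(2\kappa))$. ∎

For $D=I$ and $d=d_I(x;\mathcal N)$, strong convexity gives $\|d\|^2\le2\Delta$, so $\kappa\le\max\{1,4G\sqrt{2n/\Delta}\}$. For fixed $n$ and $G$ and small $\Delta$, the block in (12) therefore has predicted descent at least of order $\Delta^{5/2}/\ln(1/\Delta)$.

The next theorem shows that the exponents $3$ and $5/2$ cannot be lowered. In particular, Theorem 4.1 has no analogue for penalties. The proof is in the Appendix.

**Theorem 5.2** *Let $n=3$, $m=0$, $f=P=0$ and $0<\gamma<3$. There are a constant $C$ and a sequence of real-valued 2-regular functions $R$, satisfying (6) with $G=1$, with the following property. If $\Delta$ and $\kappa$ are taken at $x=0$, $D=I$ and $d=d_I(0;\mathcal N)$, then $0<\Delta\to0$, $\kappa\to\infty$, and*
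$$\max_{|\mathcal J|\le2}|q_I(0;\mathcal J)|\le C\min\{\kappa^{-\gamma}\Delta,\ \Delta^{1+\gamma/2}\}.$$

## 6 Complexity analysis when $f$ is convex

In this section we convert the descent bounds into iteration bounds, along the lines of [13, Theorem 5.1]. Let $e^k=F(x^k)-\min F$.

**Theorem 6.1** *Let $R$ be a 2-regular constraint or a 2-regular penalty. Suppose $f$ is convex and*
$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2$$
*whenever $x,y\in\operatorname{dom}Q$ and $y-x$ is $(2m+2)$-sparse. Suppose every $x$ with $F(x)\le F(x^0)$ is within distance $\rho$ of a minimizer of $F$. For $0<\epsilon<e^0$, the CGD method with $\ell=2m+2$ has $e^k\le\epsilon$ whenever*
$$k\ge2N\Big(\ln\frac{e^0}\epsilon+\frac{L\rho^2}\epsilon\Big).$$
*Here $N=n(n-1)$ for a constraint. For a penalty satisfying (6), $N=46n^3\bar\kappa^3\ln(2\bar\kappa)$ with $\bar\kappa=\max\{1,8G\sqrt n\,\rho/\epsilon\}$.*

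**Proof.** The assumption on $f$ gives $e^{k+1}\le e^k+q_{LI}(x^k;\mathcal J^k)\le e^k$. Suppose $e^k>\epsilon$. Let $\bar x$ be a minimizer within distance $\rho$ of $x^k$, and put $d=\tau(\bar x-x^k)$ with $\tau=\min\{1,e^k/(L\rho^2)\}$. By convexity,
$$-M_{LI}(x^k;d)\ge\tau e^k-\tfrac12\tau^2L\rho^2\ge\tfrac12\tau e^k.$$
In the penalty case this shows $\kappa\le\bar\kappa$. Theorem 4.1 or 5.1 now gives
$$e^k-e^{k+1}\ge\frac1{2N}\min\Big\{e^k,\frac{(e^k)^2}{L\rho^2}\Big\}.$$

The function $\phi(a)=\ln a-L\rho^2/a$ is increasing and concave. So, as long as $e^{k+1}>\epsilon$,
$$\phi(e^k)-\phi(e^{k+1})\ge\phi'(e^k)(e^k-e^{k+1})\ge\frac1{2N}.$$
The claim follows, because $\phi(e^0)-\phi(\epsilon)\le\ln(e^0/\epsilon)+L\rho^2/\epsilon$. ∎

These results are specific to pairs. For $T\ge1$, let $X\subset\mathbb R^5$ be spanned by $(1,1,T,0,0)$ and $(0,0,-T,1,1)$. Let $f(x)=\frac12\|x-\bar x\|^2$ with $\bar x=(1,1,0,1,1)\in X$, and let $P=0$ and $m=0$. Take either $R=\iota_X$ or $R(x)=7\min_{y\in X}\|x-y\|_1$.

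Both choices are 3-regular, by Lemmas 2.1 and 3.1(c). With $x^0=0$, we have $\min F=0$, $e^0=2$, $L=1$ and $\rho=2$, and the penalty has $G=7$. None of these numbers depends on $T$.

**Proposition 6.1** *For either choice of $R$, every sequence that starts at $0$, takes 3-sparse steps, and stays in $\{F\le2\}$ satisfies $e^k\ge2-14\cdot2^k/T$.*

**Proof.** Let $a(x)$ be the minimum of $x_1,x_2,x_4,x_5$, and let $a(x)+S(x)$ be their maximum. Comparing $x$ with $y=(\alpha,\alpha,T(\alpha-\beta),\beta,\beta)\in X$ gives $S(x)\le\|x-y\|_1+|x_3|/T$. Also $f(x)\ge2-\bar x^Tx\ge2-4a(x)-3S(x)$. If $F(x)\le2$, then $|x_3|\le2$, so
$$2\ge F(x)\ge2-v(x)+4S(x),\qquad v(x):=4a(x)+14/T.$$
Each step leaves one of the four coordinates unchanged. Hence $v(x^{k+1})\le v(x^k)+4S(x^k)\le2v(x^k)$. Since $v(0)=14/T$, the claim follows. ∎

Thus the number of three-coordinate steps needed to halve the error is unbounded as $T\to\infty$, although the method never jams.

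## 7 Conclusions and extensions

For a polyhedral constraint or penalty, absence of jamming of two-coordinate steps implies a descent bound that does not involve the angles or the number of the pieces. The bound is linear for constraints and has exponent $5/2$ for penalties. Polyhedrality cannot simply be dropped. A differentiable function never causes jamming, and a penalty that does jam is a uniform limit of differentiable ones with the same Lipschitz constant.

Several questions remain. Theorem 5.2 concerns a single step and does not show that the iteration bound for penalties is sharp. Can an analysis over many steps lower the power $\epsilon^{-4}$? Is the logarithm in (12) needed, and can $n^3$ be replaced by $n^2$? Finally, we have treated constraints and penalties separately. Does a power law hold for every 2-regular $R$, in terms of its Lipschitz constant on its domain?

## 8 Appendix: Proof of Theorem 5.2

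Let $\theta=\gamma/(1+\gamma)<3/4$. Then $3\theta/(3-\theta)<1$, and we fix $r>0$ with
$$\frac{3\theta}{3-\theta}+48r<1.\tag{13}$$
We construct a smooth convex function resembling $-(\min_ix_i)^\theta$, replace it by a 2-regular polyhedral function, and then extend that function to $\mathbb R^3$.

**Step 1: a smooth function.** On the unit simplex $\Sigma\subset\mathbb R^3$, define
$$\Phi(w)=\sum_i\int_0^{w_i}\ln\big(t(1-\theta t)\big)\,dt\le0 .$$
This is a variant of the negative Bethe entropy, whose convexity on the simplex appears in [14].

Let $w\in\Sigma$ be positive, let $\sum_iv_i=0$, and put $|v|_w^2=\sum_iv_i^2/w_i$. The Cauchy–Schwarz inequality gives $|v|_w^2\ge v_i^2/w_i+v_i^2/(1-w_i)$, that is, $v_i^2/(1-w_i)\le w_i|v|_w^2$. Hence
$$v^T\nabla^2\Phi(w)v=|v|_w^2-\sum_i\frac{\theta v_i^2}{1-\theta w_i}\ge(1-\theta)|v|_w^2.\tag{14}$$

For $s\in\mathbb R^3$, let $g(s)=\min_{w\in\Sigma}\{w^Ts+\Phi(w)\}$. The minimizer $w=\nabla g(s)$ is unique by (14), and it is positive because the integrand tends to $-\infty$ at $0$. It satisfies
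$$y_i:=w_i(1-\theta w_i)=\lambda\exp(-s_i),\qquad i=1,2,3,\tag{15}$$
for some $\lambda>0$, and it is smooth in $s$ by the implicit function theorem.

Differentiate the logarithm of (15) in a direction $u$, and put $v=\nabla^2g\,u$. Since $\sum_iv_i=0$, this gives $-u^Tv=v^T\nabla^2\Phi\,v$. Combining it with (14) and $-u^Tv\le(\sum_iw_iu_i^2)^{1/2}|v|_w$, we obtain
$$0\preceq-\nabla^2g\preceq\frac{\operatorname{diag}(w)}{1-\theta}\preceq16\operatorname{diag}(y).\tag{16}$$

For $x>0$, define
$$\Psi(x)=-\exp\Big(\frac\theta r\,g(r\ln x_1,r\ln x_2,r\ln x_3)\Big).$$
Since $g(s)\le\min_is_i$ and $g(s+t\mathbf 1)=g(s)+t$, we have
$$-(\min_ix_i)^\theta\le\Psi(x)<0,\qquad\Psi(ax)=a^\theta\Psi(x)\quad(a>0).\tag{17}$$
Direct differentiation gives
$$\operatorname{diag}(x)\,\nabla^2\Psi\,\operatorname{diag}(x)=\theta|\Psi|\big(\operatorname{diag}(w)-\theta ww^T-r\nabla^2g\big).$$

Let $H(x)$ have entries $(x_ix_j)^{1+r/2}\partial_{ij}\Psi(x)$. By (15), $x_i^{r/2}$ is proportional to $y_i^{-1/2}$. Thus $H(x)$ is a positive multiple of a matrix $\tilde H$ which, by (16), satisfies
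$$\tilde H_{ii}\ge1,\qquad|\tilde H_{ij}|\le\sqrt{\frac{a_ia_j}{(1-a_i)(1-a_j)}}+16r\quad(i\ne j),$$
where $a_i=\theta w_i$. The square root is at most $\frac12\big(\frac{a_i}{1-a_j}+\frac{a_j}{1-a_i}\big)$. The three square roots therefore sum to at most
$$\frac12\sum_j\frac{\theta-a_j}{1-a_j}=\frac12\Big(3-(1-\theta)\sum_j\frac1{1-a_j}\Big)\le\frac12\Big(3-\frac{9(1-\theta)}{3-\theta}\Big)=\frac{3\theta}{3-\theta}.$$
By (13), it follows that
$$\min_iH_{ii}(x)>|H_{12}(x)|+|H_{13}(x)|+|H_{23}(x)|\qquad\forall x>0.\tag{18}$$
In particular, $\nabla^2\Psi\succ0$.

**Step 2: discretization.** Let $\Lambda=\{z\in\mathbb Z^3\mid z_1+z_2+z_3\text{ is even}\}$. We use Voronoi's observation that a Delaunay edge of a lattice is shortest in its class modulo twice the lattice; see [3]. The following lemma shows that, under (18), such shortest vectors are 2-sparse.

**Lemma 8.1** *Let $H\in\mathbb R^{3\times3}$ be symmetric, let $S=\sum_{i<j}|H_{ij}|$, and suppose $\nu:=\min_iH_{ii}-S>0$. If $a\in\Lambda$ has three nonzero entries, then some $a'\in a+2\Lambda$ satisfies $\|a'\|\le2$ and $a'^THa'\le a^THa-4\nu$.*

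**Proof.** With $k$ denoting the index other than $i$ and $j$,
$$a^THa\ge\sum_i(H_{ii}-S)a_i^2+\sum_{i<j}|H_{ij}|\big((|a_i|-|a_j|)^2+a_k^2\big).$$
If all entries of $a$ are even, the right side is at least $4H_{11}+8\nu$, and one of $0$ and $(2,0,0)$ lies in $a+2\Lambda$.

Otherwise, after relabeling, $a_1,a_2$ are odd and $a_3$ is even. The right side is then at least
$$(H_{11}-S)+(H_{22}-S)+4\nu+4|H_{12}|+2|H_{13}|+2|H_{23}|=H_{11}+H_{22}+2|H_{12}|+4\nu,$$
and one of $(1,1,0)$ and $(1,-1,0)$ lies in $a+2\Lambda$. ∎

The next lemma applies this to a product grid adapted to the scaling in $H$.

**Lemma 8.2** *Let $B\subset(0,\infty)^3$ be a compact box and let $\zeta>0$. There is a 2-regular polyhedral function $R_0$ with domain $B$ such that $\Psi\le R_0\le\min\{\Psi+\zeta,0\}$ on $B$.*

**Proof.** Choose compact boxes $B_1,B_2\subset(0,\infty)^3$ with $B\subset\operatorname{int}B_1$ and $B_1\subset\operatorname{int}B_2$. Let $\varphi(v)=(v_i^{-2/r})_i$ for $v>0$, so that $|\partial\varphi_i/\partial v_i|=(2/r)\varphi_i^{1+r/2}$.

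For small $\eta>0$, the *nodes* are the points $\varphi(\eta z)\in B_2$ with $z\in\Lambda$, $z>0$. Let $\Psi_\eta$ be the lower convex envelope of the values of $\Psi$ at the nodes. It is polyhedral and negative on its domain, and it satisfies $\Psi_\eta\ge\Psi$ with equality at the nodes. Below, the constants in $O(\cdot)$ depend only on $\Psi$ and the boxes.

Since $2\mathbb Z^3\subset\Lambda$, each point of a fixed neighborhood of $B_1$ is a convex combination of nodes at distance $O(\eta)$ from it. Hence $\Psi_\eta\le\Psi+O(\eta^2)$ on that neighborhood.

Fix $x\in B_1$ and $p\in\partial\Psi_\eta(x)$, and let
$$\omega(u)=\Psi(u)-\Psi_\eta(x)-p^T(u-x).$$
Then $\omega\ge0$ at all nodes. Call a node a *contact* if $\omega$ vanishes there. We claim that the difference of any two contacts is 2-sparse.

We have $\omega(x)\le0$, and $\omega\ge-O(\eta^2)$ near $B_1$. Taking a step of length $\eta$ from $x$ against the gradient shows that $\nabla\omega(x)=O(\eta)$. Since $\Psi$ is strongly convex on $B_2$, all contacts lie within $O(\eta)$ of $x$. Moreover, within $O(\eta)$ of $\varphi^{-1}(x)$, the Hessian of $v\mapsto\omega(\varphi(v))$ is $(2/r)^2H(x)+O(\eta)$.

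Suppose $\varphi(\eta z)$ and $\varphi(\eta z')$ are contacts and $a=z-z'$ has three nonzero entries. Take $a'$ from Lemma 8.1 with $H=H(x)$. By (18) and compactness, $\nu$ is bounded below by a positive constant on $B_1$. The points $z^\pm=(z+z'\pm a')/2$ belong to $\Lambda$ and give nodes. Taylor expansion about the common midpoint yields
$$0\le\omega(\varphi(\eta z^+))+\omega(\varphi(\eta z^-))-\omega(\varphi(\eta z))-\omega(\varphi(\eta z'))=\frac{\eta^2}{r^2}\big(a'^THa'-a^THa\big)+O(\eta^3).$$
The right side is negative for small $\eta$. This contradiction proves the claim.

At a node $x\in B_1$, the nonempty set $\partial\Psi_\eta(x)$ is defined by the inequalities $p^T(u-x)\le\Psi(u)-\Psi(x)$ over all nodes $u$. By the claim, the inequalities with three variables are never tight on this set, so they can be deleted.

For a general $x\in B$, write $(x,\Psi_\eta(x))$ as a convex combination, with positive weights, of points $(u,\Psi(u))$ with $u$ a node. These nodes are contacts, so they lie in $B_1$, and $\partial\Psi_\eta(x)$ is the intersection of their subdifferentials. Thus $\partial\Psi_\eta(x)$ has a description with two variables per inequality.

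Adding the normal cone of $B$ preserves this, as in the proof of Lemma 3.1(b). So $R_0=\Psi_\eta+\iota_B$ has the required properties for small $\eta$. ∎

**Step 3: the example.** By (17), we can fix $a\in(0,1)$ with $3\zeta:=-\Psi(a\mathbf 1)-\frac32a^2>0$. Let $T\ge1$ be so large that $\varepsilon:=T^{-1/(1-\theta)}<a$ and $T^{-\gamma}\le\zeta$. Note that $T\varepsilon=\varepsilon^\theta=T^{-\gamma}$.

Take $R_0$ from Lemma 8.2 with $B=[\varepsilon,1]^3$, and put
$$R_T(u)=\min_{x\in B}\{R_0(x)+T\|u-x\|_1\}.$$
This function is real-valued and satisfies (6) with $G=T$. It is 2-regular by Lemma 3.1(c).

Choosing $x=\varepsilon\mathbf 1$ gives $R_T(0)\le3T^{-\gamma}$. If $u$ has a zero coordinate, then (17) gives
$$R_T(u)\ge\min_{t\ge0}\{Tt-t^\theta\}\ge-T^{-\gamma}.$$
So, for $R_T$ at $x=0$ with $D=I$, every pair has predicted descent at most $4T^{-\gamma}$. The full predicted descent is at least
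$$R_T(0)-R_T(a\mathbf 1)-\tfrac32a^2\ge-T^{-\gamma}-\Psi(a\mathbf 1)-\zeta-\tfrac32a^2\ge\zeta ,$$
and it is at most 4 because $R_T\ge-1$.

Finally, let $R(u)=T^{-2}R_T(Tu)$. This function is 2-regular and satisfies (6) with $G=1$, and all predicted descents are divided by $T^2$. Thus
$$\zeta T^{-2}\le\Delta\le4T^{-2},\qquad\max_{|\mathcal J|\le2}|q_I(0;\mathcal J)|\le4T^{-2-\gamma},\qquad\kappa\le\max\{1,4\sqrt{6/\Delta}\}=O(T).$$
These give both bounds of the theorem. As $T\to\infty$, the fraction captured by the best pair tends to zero, so $\kappa\to\infty$ by Theorem 5.1. ∎

## References

[1] A. Beck, The 2-coordinate descent method for solving double-sided simplex constrained minimization problems, *J. Optim. Theory Appl.* 162 (2014), 892–919.

[2] E. G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric H-matrices, *Linear Algebra Appl.* 405 (2005), 239–248.

[3] J. H. Conway and N. J. A. Sloane, Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices, *Proc. Roy. Soc. London A* 436 (1992), 55–68.

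[4] J. A. De Loera, R. Hemmecke and J. Lee, On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond, *SIAM J. Optim.* 25 (2015), 2494–2511.

[5] T. Dlask and T. Werner, A class of linear programs solvable by coordinate-wise minimization, arXiv:2001.10467, 2020.

[6] S. Fujishige, K. Makino, T. Takabatake and K. Kashiwabara, Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2, *Discrete Math.* 280 (2004), 13–27.

[7] T. G. Kolda, R. M. Lewis and V. Torczon, Stationarity results for generating set search for linearly constrained optimization, *SIAM J. Optim.* 17 (2006), 943–968.

[8] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[9] I. Necoara and A. Patrascu, A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints, *Comput. Optim. Appl.* 57 (2014), 307–337.

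[10] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, *J. Optim. Theory Appl.* 109 (2001), 475–494.

[13] P. Tseng and S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, *J. Optim. Theory Appl.* 140 (2009), 513–535.

[14] P. O. Vontobel, The Bethe permanent of a nonnegative matrix, *IEEE Trans. Inform. Theory* 59 (2013), 1866–1901.
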